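\documentclass[runningheads]{llncs}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}

\allowdisplaybreaks
\begin{document}
\title{Nearly logarithmic inapproximability of scheduling with a fixed communication delay and limited duplication}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Scheduling with a fixed communication delay and limited duplication}
\institute{}
\maketitle

\begin{abstract}
The paper studies the partitioning of a partially ordered set into subsets of at most $c$ elements so that every chain passes from one subset to another only a few times. This problem captures the makespan minimisation for precedence-constrained unit jobs on identical machines with communication delay $c$. It is proved that, for every sufficiently large fixed $c$, both problems are NP-hard to approximate within a factor $\Omega(\log c/\log\log c)$ when jobs cannot be duplicated, even if the number of machines is unlimited. If each job may be processed $k$ times, the bound decreases only by a factor $O(k)$. For every fixed $c$, a randomised algorithm with polynomial expected running time achieves the ratio $O(\log^{3/2}c)$ for both problems without duplication, whatever the number of machines.
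\end{abstract}

\section{Introduction}

Let $J$ be a set of $n$ elements with a strict partial order $\rightarrow$, and let $c\ge 2$ be an integer. A \emph{$c$-partition} is a partition of $J$ into subsets, called clusters, of at most $c$ elements each. The \emph{weight} of a chain $j_1\rightarrow\dots\rightarrow j_q$ is
\[
 1+|\{e:\ j_e \mbox{ and } j_{e+1} \mbox{ belong to different clusters}\}|,
\]
and the \emph{depth} of the partition is the largest weight of a chain. The goal is a $c$-partition of the smallest depth $d^*$. This problem will be called Minimum-Depth Partitioning, or MDP($c$). It is the version without replication of the circuit clustering problem of \cite{LLT69}. Throughout the paper, $c$ is a constant and is not part of the input.

The interest in MDP($c$) comes from scheduling with communication delay \cite{RS87,PY90}. There, the elements of $J$ are jobs of unit length, and each of $m$ identical machines handles one job at a time. A job may be duplicated, that is, processed more than once. If $i\rightarrow j$, then a copy of $j$ can start on a machine at time $\tau$ only if a copy of $i$ is completed either on this machine by time $\tau$ or on another machine by time $\tau-c$. Denote by $C^*_k$ the smallest makespan of a schedule with at most $k$ copies of each job. The case $k=1$ is the problem $P|prec,p_i=1,c_{ij}=c|C_{\max}$. The first field becomes $P\infty$ if machines are unlimited, and $dup$ is added to the second field if copies are unlimited.

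Zinder, Lin and Berli\'nska \cite{ZLB22} treated scheduling with duplication, an infinite delay and bipartite precedence constraints as a partitioning problem. They proved its NP-hardness in the strong sense and proposed a further study of approximation. The present paper takes the same view of a finite delay and asks how the approximability depends on the delay and on the permitted duplication.

With unlimited machines and unlimited duplication, the ratio 2 is achievable for every delay \cite{PY90}. With $m$ machines and unlimited duplication, the asymptotic ratio $O(\log c/\log\log c)$ is achievable \cite{LR02}. Whether a constant ratio is possible on unlimited machines without duplication is a part of Open Problem~3 of Schuurman and Woeginger \cite{SW99}. For this case, the ratio $2(c+1)/3$ was obtained in \cite{GKMP08}. The algorithm of Davies et al.\ \cite{DKRTZ20} has the ratio $O(\log c\cdot\log m)$, with $n$ in place of $m$ for unlimited machines, and is polynomial even if $c$ is part of the input; see also \cite{MRSSV20}. The classical lower bounds for a fixed delay are $1+1/(c+4)$ for unlimited machines and $1+1/(c+3)$ for $m$ machines \cite{HLV94,BGK96,GKMP08}, and they weaken as the delay grows. Without delay, the threshold for $m$ machines is 2 \cite{JO26}. The superconstant lower bounds in \cite{DKRSTZ22,GRT26} use delays that depend on the jobs or the machines.

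The results of this paper, all for unit jobs and a fixed $c$, are: (a) a proof that, for every sufficiently large $c$, it is NP-hard to approximate MDP($c$) and $P\infty|prec,p_i=1,c_{ij}=c|C_{\max}$ within a factor $\Omega(\log c/\log\log c)$, so the question of \cite{SW99} has a negative answer already for constant delays, unless $\mathrm{P}=\mathrm{NP}$; (b) the lower bound $\Omega(\log c/(k\log\log c))$ for algorithms that use $k$ copies of a job, even if they are compared with $C^*_1$, so a ratio independent of $c$, such as that in \cite{PY90}, needs $\Omega(\log c/\log\log c)$ copies of some job, unless $\mathrm{P}=\mathrm{NP}$; (c) a randomised $O(\log^{3/2}c)$-approximation algorithm for MDP($c$) and $P|prec,p_i=1,c_{ij}=c|C_{\max}$ with expected running time $n^{O(c)}$. The ratio in (c) depends on neither $m$ nor $n$.

\section{Computational complexity}

For a given $c$-partition, let $t(j)$ be the largest weight of a chain that ends with $j$. Then
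\begin{equation}\label{eq:t}
 i\rightarrow j \ \mbox{ implies }\ t(i)\le t(j), \mbox{ with equality only if $i$ and $j$ share a cluster.}
\end{equation}
The following lemma relates partitions to schedules. It uses the standard division of time into intervals of length $c$ (see, for example, \cite{DKRTZ20}).

\begin{lemma}\label{lem:link}
(i) A $c$-partition of depth $d$ can be converted in polynomial time into a schedule without duplication whose makespan is at most $n/m+(2d-1)c$.\\
(ii) If a schedule with at most $k$ copies of each job has makespan $C$, then $d^*\le k\lceil C/c\rceil$.
\end{lemma}
\begin{proof}
(i) Split each cluster into groups according to the value of $t$. By (\ref{eq:t}), there are no precedence constraints between different groups with the same value. Consider the values $1,\dots,d$ in turn, and assign the groups with the current value, one by one, to a least loaded machine. If these groups contain $n'$ jobs, they are completed within $n'/m+c$ time units. An idle period of length $c$ between consecutive values makes the schedule feasible.

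(ii) Let the earliest copy of $j$ start in the interval $[\tau(j)c,(\tau(j)+1)c)$, where $\tau(j)$ is an integer, and let $K(j)$ be the set of machines that start a copy of $j$ in this interval. The jobs with the same pair $(\tau(j),K(j))$ form a cluster. A machine starts at most $c$ jobs in an interval, so this is a $c$-partition. If $i\rightarrow j$, then $\tau(i)\le\tau(j)$. If also $\tau(i)=\tau(j)$, then the result of $i$ cannot be transmitted before the interval ends, and hence $K(j)\subseteq K(i)$. Therefore, along a chain, $\tau$ takes at most $\lceil C/c\rceil$ values, and for each of them the set $K$ changes at most $k-1$ times.
\qed
\end{proof}

The reduction below uses the following promise problem, where $\varepsilon$ and $\eta$ are positive constants.

\vspace{0.2cm}
\noindent\parbox{12cm}{
COLOURING($\varepsilon,\eta$) Given a 4-uniform hypergraph $H(V,W)$ and probability measures on its vertex set $V$ and its edge set $W$, distinguish between two cases.\\
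YES: some colouring $\chi:V\to\{0,1\}$ uses both colours on every edge.\\
NO: every subset of $V$ of measure at least $\varepsilon$ contains edges of total measure at least $\eta$.
}
\vspace{0.2cm}

\noindent Guruswami and Lee \cite[Theorem 1.1 with $Q=k=2$]{GL18} proved that, for every $\varepsilon>0$, there is $\eta(\varepsilon)>0$ such that 3-SAT reduces in polynomial time to COLOURING($\varepsilon,\eta(\varepsilon)$).

The second tool is the $D$-dimensional Hex theorem \cite{Gale79}. Call two points of the grid $X=\{0,\dots,c\}^D$ \emph{adjacent} if they differ by at most one in every coordinate; in particular, each point is adjacent to itself. If $X$ is coloured with at most $D$ colours, then some monochromatic connected set meets two opposite faces of $X$. Such a set has at least $c+1$ points.

The constructed instance consists of $D$ rounds of blocks, each block being a stack of grids. By the Hex theorem, a block raises $t$ by at least $D$ if $t$ is constant on its inputs and constant on its outputs. In the NO case, this happens to the same block in every round. In the YES case, the colourings give $D$ cuts that break all blocks into small pieces, and a chain crosses each cut at most once during all the rounds together. Repeating a hypergraph over several rounds and reading times as colours is an idea used by Guruswami, Ren and Tang \cite{GRT26} for jobs with preassigned machines.

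\begin{theorem}\label{thm:hard}
For any fixed integers $D\ge 2$ and $c\ge(4D)^{8D}$, it is NP-hard to distinguish the instances of MDP($c$) with $d^*\le 3D+1$ from those with $d^*>D^2$.
\end{theorem}
\begin{proof}
Let $\sigma=D^2+1$, let $s=4^b$ be the smallest power of four with $s\ge 6\sigma^2$, and let $\Pi=4s^2$. Since $s<24\sigma^2\le 37.5D^4$,
\begin{equation}\label{eq:size}
 (D+1)\Pi^D\le(2\Pi)^D\le(4D)^{8D}\le c.
\end{equation}

Let $F$ be the field with four elements, so $|F^b|=s$. Arrange the $4s$ affine functions from $F^b$ to $F$ in a cycle, and pass from each of them to the next in $s$ steps, overwriting one value at each step. This gives a sequence $\pi_0,\pi_1,\dots$ of functions from $F^b$ to $F$, with period $\Pi$, such that
\begin{itemize}
\item $\pi_y$ and $\pi_{y+1}$ differ for at most one argument;
\item any $\Pi$ consecutive terms include all affine functions.
\end{itemize}

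Consider an instance of 3-SAT. Set $r=Ds$ and
\[
 \varepsilon_1=\frac{1}{2D^{2(D+1)}},\qquad \varepsilon_{q+1}=\frac{\varepsilon_q\,\eta(\varepsilon_q)}{2}\quad\mbox{for } 1\le q\le r.
\]
For each $1\le q\le r$, reduce the formula to an instance $H_q(V_q,W_q)$ of COLOURING($\varepsilon_q,\eta(\varepsilon_q)$). These are all YES instances if the formula is satisfiable, and all NO instances otherwise. Let
\[
 Z=V_1\times\dots\times V_r \qquad\mbox{and}\qquad G=W_1\times\dots\times W_r.
\]
Identify the indices $1,\dots,r$ with the pairs $(e,u)$, where $1\le e\le D$ and $u\in F^b$. Denote the four vertices of an edge $w$ by $w(\alpha)$, $\alpha\in F$. For $g=(w_{e,u})\in G$ and $x\in X$, define $z(g,x)\in Z$ by
\begin{equation}\label{eq:z}
 z(g,x)_{e,u}=w_{e,u}(\pi_{x_e}(u)).
\end{equation}

The set $J$ consists of
\begin{itemize}
\item a \emph{link} $[\rho,z]$ for each $0\le\rho\le D$ and $z\in Z$;
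\item a \emph{block} $\{[\rho,g,\ell,x]:\ 0\le\ell\le D,\ x\in X\}$ for each $1\le\rho\le D$ and $g\in G$.
\end{itemize}
The partial order is the transitive closure of the following arcs, taken for all blocks and all $x\in X$:
\begin{equation}\label{eq:links}
 [\rho-1,z(g,x)]\rightarrow[\rho,g,0,x],\qquad [\rho,g,D,x]\rightarrow[\rho,z(g,x)],
\end{equation}
\begin{equation}\label{eq:inner}
 [\rho,g,\ell-1,x]\rightarrow[\rho,g,\ell,x']\quad\mbox{for $1\le\ell\le D$ and all $x'$ adjacent to $x$.}
\end{equation}
Since $D$ and $c$ are fixed, the construction takes polynomial time.

Suppose that the formula is unsatisfiable and yet some $c$-partition has depth at most $D^2$. The vector $(t([0,z]),\dots,t([D,z]))$ takes at most $D^{2(D+1)}$ values. Hence it is constant on a set $S_1\subseteq Z$ of product measure at least $2\varepsilon_1$.

An averaging argument, as in \cite{Erdos64}, shows that $S_1$ contains a product of edges. Let $S_q\subseteq V_q\times\dots\times V_r$ have measure at least $2\varepsilon_q$. The tuples $z'\in V_{q+1}\times\dots\times V_r$ for which $\{v:(v,z')\in S_q\}$ has measure at least $\varepsilon_q$ form a set of measure at least $\varepsilon_q$. For each such $z'$, a random edge $w$ of $H_q$ satisfies $w\times\{z'\}\subseteq S_q$ with probability at least $\eta(\varepsilon_q)$. Consequently, for some edge $w_q$, the set
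\[
 S_{q+1}=\{z':\ w_q\times\{z'\}\subseteq S_q\}
\]
has measure at least $\varepsilon_q\eta(\varepsilon_q)=2\varepsilon_{q+1}$. For $q=r$, the only $z'$ is the empty tuple, and a positive measure means that $w_r\subseteq S_r$. Thus $w_1\times\dots\times w_r\subseteq S_1$. Fix $g=(w_1,\dots,w_r)$. By (\ref{eq:z}), there are numbers $t_0,\dots,t_D$ such that
\[
 t([\rho,z(g,x)])=t_\rho\qquad\mbox{for all } 0\le\rho\le D \mbox{ and } x\in X.
\]

Because $1\le t_0$ and $t_D\le D^2$, there is $\rho$ with $t_\rho-t_{\rho-1}<D$. Write $[\ell,x]$ for $[\rho,g,\ell,x]$. By (\ref{eq:t}), (\ref{eq:links}) and (\ref{eq:inner}), for each $x\in X$,
\[
 t_{\rho-1}\le t([0,x])\le t([1,x])\le\dots\le t([D,x])\le t_\rho.
\]
So $t$ takes at most $D$ values on this block, and for each $x$ there is $1\le\ell_x\le D$ with $t([\ell_x-1,x])=t([\ell_x,x])$. Colour $x$ by this common value. Let $x$ and $x'$ be adjacent points of the same colour, with $\ell_x\le\ell_{x'}$. The element $[\ell_x-1,x]$ precedes both $[\ell_x,x]$ and $[\ell_{x'},x']$, and all three have the same value of $t$. By (\ref{eq:t}), they share a cluster. The Hex theorem now gives $c+1$ points $x$ whose elements $[\ell_x,x]$ lie in one cluster, which is impossible. Hence $d^*>D^2$.

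Conversely, let the formula be satisfiable, and let $\chi_{e,u}$ be the colourings from the YES case. For $z\in Z$ and $1\le e\le D$, let $a_e(z)\in\{0,\dots,\sigma\}$ be the distance from
\[
 \nu_e(z)=\sum_{u\in F^b}\chi_{e,u}(z_{e,u})
\]
to the nearest multiple of $2\sigma$. Fix $g=(w_{e,u})$ and $e$. By (\ref{eq:z}), the numbers $\nu_e(z(g,x))$ and $a_e(z(g,x))$ depend only on $x_e$, and they change by at most one when $x_e$ changes by one.

The values of a uniformly random affine function $\pi$ are uniform in $F$ and pairwise independent. Each term of $\sum_u\chi_{e,u}(w_{e,u}(\pi(u)))$ equals one with probability $1/4$, $1/2$ or $3/4$. So the variance of this sum is at least $3s/16>\sigma^2$, and its largest and smallest values differ by more than $2\sigma$. It follows that, when $x_e$ runs through any $\Pi$ consecutive integers, $\nu_e(z(g,x))$ takes at least $2\sigma$ consecutive integer values. Therefore,
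\begin{equation}\label{eq:osc}
 a_e(z(g,x)) \mbox{ equals both $0$ and $\sigma$ within any $\Pi$ consecutive values of $x_e$.}
\end{equation}

For each $1\le e\le D$, define a function $\lambda_e$ on $J$ by
\[
 \lambda_e([\rho,z])=a_e(z)+\rho D,\qquad
 \lambda_e([\rho,g,\ell,x])=a_e(z(g,x))+(\rho-1)D+\ell .
\]
It does not change along the arcs (\ref{eq:links}) and does not decrease along the arcs (\ref{eq:inner}). Delete all arcs (\ref{eq:links}), and delete each arc $i\rightarrow j$ with $\lambda_e(i)<\sigma\le\lambda_e(j)$ for some $e$. Take the weakly connected components of the remaining graph as clusters. A directed path contains at most $2D$ deleted arcs of the first kind and at most $D$ of the second kind. Every chain can be extended to a path without decreasing its weight, so the depth is at most $3D+1$.

Each link is a cluster by itself. Any other cluster lies in one block, and for each $e$ either all its elements have $\lambda_e<\sigma$ or all have $\lambda_e\ge\sigma$. The values of $x_e$ in the cluster are consecutive integers. If there were $\Pi$ of them, then by (\ref{eq:osc}) the cluster would contain an element with $\lambda_e\le D^2<\sigma$ and an element with $\lambda_e\ge\sigma$. So the cluster has at most $(D+1)\Pi^D$ elements, which by (\ref{eq:size}) is at most $c$. Hence $d^*\le 3D+1$.
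\qed
\end{proof}

For a given $c$, the largest admissible $D$ is $(1/8+o(1))\ln c/\ln\ln c$, and the gap in Theorem~\ref{thm:hard} is at least $D/4$. Together with the next corollary, this proves results (a) and (b).

\begin{corollary}\label{cor:hard}
Let $D\ge2$, $c\ge(4D)^{8D}$ and $1\le k\le D$ be fixed integers. Unless $\mathrm{P}=\mathrm{NP}$, no polynomial-time algorithm for unit jobs and delay $c$ always finds a schedule with at most $k$ copies of each job and makespan at most
\[
 \frac{D}{15k}\,(C^*_1+c).
\]
This holds both for unlimited machines and when $m$ is part of the input.
\end{corollary}
\begin{proof}
Take the instances of Theorem~\ref{thm:hard} with $m\ge n$. If $d^*\le3D+1$, then Lemma~\ref{lem:link}(i) gives $C^*_1+c\le(6D+3)c\le 7.5Dc$, and the algorithm returns a makespan of at most $D^2c/(2k)$. If $d^*>D^2$, then Lemma~\ref{lem:link}(ii) gives $C^*_k>(D^2/k-1)c\ge D^2c/(2k)$.
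\qed
\end{proof}

\section{Approximation algorithm}

Call a non-empty set $W\subseteq J$ a \emph{window} if $|W|\le c$ and if $i\rightarrow x\rightarrow j$ with $i,j\in W$ implies $x\in W$. The following linear program has a variable $y_W$ for each window, so its size is $n^{O(c)}$:
\begin{equation}\label{eq:lp}
\begin{array}{ll}
 \mbox{minimise } T \mbox{ subject to}\qquad & \\[1mm]
 \sum_{W\ni j}y_W=1,\quad 0\le\theta_j\le T\qquad & \mbox{for all } j\in J,\\[1mm]
 \theta_j-\theta_i\ge 1-\sum_{W\supseteq\{i,j\}}y_W\qquad & \mbox{for all } i\rightarrow j,\\[1mm]
 y_W\ge0 & \mbox{for all windows } W.
\end{array}
\end{equation}
Split the clusters of an optimal partition according to the value of $t$. By (\ref{eq:t}), the resulting groups are windows. Setting $y_W=1$ for these groups, $y_W=0$ otherwise, and $\theta_j=t(j)-1$ shows that an optimal solution of (\ref{eq:lp}) has $T\le d^*-1$. Fix such a solution.

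The rounding cuts $J$ into bands according to $\theta$, as in \cite{DKRTZ20,MRSSV20}, and measures progress in a band by the number of predecessors, as in \cite{LR02}, and by the number of successors. This gives $O(\log c)$ levels in a band. A single level may add $O(\log c)$ to the weight of a chain. The main step is to show that about $\sqrt{\log c}$ consecutive levels together add only $O(\log c)$.

Let $\delta=2^{-36}$. A \emph{band} is the set of all $j$ with the same $\lfloor\theta_j/\delta\rfloor$. Observe that $\theta$ does not decrease along chains. Write $i\preceq j$ if $i$ and $j$ are in the same band and either $i=j$ or $i\rightarrow j$. Let
\[
 A(x)=\{i:\ i\preceq x\}\qquad\mbox{and}\qquad B(x)=\{j:\ x\preceq j\}.
\]
By (\ref{eq:lp}),
\begin{equation}\label{eq:common}
 \sum_{W\supseteq\{i,j\}}y_W\ge1-\delta\qquad\mbox{whenever } i\preceq j.
\end{equation}
Hence $(1-\delta)|A(x)|\le\sum_{W\ni x}y_W|W|\le c$, and so $|A(x)|\le2c$. In the same way, $|B(x)|\le 2c$. The \emph{level} of $x$ is
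\[
 h(x)=\lfloor\log_2|A(x)|\rfloor-\lfloor\log_2|B(x)|\rfloor .
\]
If $x\preceq x'$, then $A(x)\subseteq A(x')$ and $B(x')\subseteq B(x)$. Consequently, $h(x)\le h(x')$ and
\begin{equation}\label{eq:share}
 \min\left\{\frac{|A(x)|}{|A(x')|},\ \frac{|B(x')|}{|B(x)|}\right\}>2^{-(h(x')-h(x)+1)}.
\end{equation}

The Beck--Fiala theorem \cite{BF81} states that, if each column of a 0--1 matrix has at most $\Delta$ ones, then the entries of any rational vector can be rounded up or down, in polynomial time, so that its product with each row changes by at most $\Delta$. Let $Q=c^2/\delta$, and apply this theorem to the vector $Qy$. The rows correspond to the subsets of $J$ with one or two elements, and a window contains at most $c^2$ of them. The result is a multiset $\mathcal W$ of windows, whose members are regarded as distinct. Each element of $J$ lies in at least $(1-\delta)Q$ and at most $(1+\delta)Q$ members. By (\ref{eq:common}), any $i\preceq j$ lie in at least $(1-2\delta)Q$ common members.

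A \emph{random map} $\varphi$ is obtained by the min-wise sampling of \cite{Broder97}: the members of $\mathcal W$ receive independent ranks, uniform in $[0,1]$, and $\varphi(x)$ is the member of the smallest rank that contains $x$. Only the order of the ranks matters, so their bits can be generated when needed. If $\varphi(i)\ne\varphi(j)$, then the member of the smallest rank meeting $\{i,j\}$ contains only one of these elements. Thus,
\begin{equation}\label{eq:sep}
 \Pr[\varphi(i)\ne\varphi(j)]\le\frac{6\delta Q}{(1-\delta)Q}\le 8\delta\qquad\mbox{whenever } i\preceq j.
\end{equation}
A map is \emph{good} for $x$ if it sends at least $7/8$ of $A(x)$, and at least one element of $B(x)$, to the same member of $\mathcal W$.

Set
\[
 \beta=\left\lceil\sqrt{\log_2c}\,\right\rceil\qquad\mbox{and}\qquad L=19\beta^2+4\beta+132 .
\]
The algorithm uses independent random maps $\varphi_{h,1},\dots,\varphi_{h,L}$ for each level $h$. Call a pair $(i,j)$ \emph{short} if $i\preceq j$ and $h(j)-h(i)<\beta$. For a short pair and $h(i)\le h\le h(j)$, let $R_h(i,j)$ be the smallest $r\ge0$ such that every $x$ with $i\preceq x\preceq j$ and $h(x)=h$ has a good map among $\varphi_{h,1},\dots,\varphi_{h,r}$. It is infinite if there is no such $r$. The pair is \emph{overloaded} if $\sum_hR_h(i,j)>L$.

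\begin{algorithm}[H]
\caption{Partitioning Algorithm}
\begin{algorithmic}[1]
\STATE solve (\ref{eq:lp}) and compute the bands, the levels and $\mathcal W$
\STATE draw the ranks for all maps $\varphi_{h,r}$
\WHILE{some short pair $(i,j)$ is overloaded}
 \STATE redraw, for all maps, the ranks of the members that meet $A(j)\cup B(i)$
\ENDWHILE
\FORALL{$x\in J$}
 \STATE let $r(x)$ be the smallest $r$ such that $\varphi_{h(x),r}$ is good for some $x'\in B(x)$ with $h(x')=h(x)$ \label{line:r}
 \STATE let $W(x)$ be the member to which $\varphi_{h(x),r(x)}$ sends more than $3/4$ of $A(x)$
\ENDFOR
\RETURN the non-empty sets $\{x:\ W(x)=W\}$, $W\in\mathcal W$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:alg}
For every fixed $c\ge2$, Partitioning Algorithm has expected running time $n^{O(c)}$ and returns a $c$-partition of depth at most
\[
 \frac{(2\beta+3)L}{\delta}\,d^*=O(\log^{3/2}c)\,d^* .
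\]
\end{theorem}
\begin{proof}
Consider first the termination of the while loop. Fix a short pair $(i,j)$ and a level $h$ between $h(i)$ and $h(j)$, and write $R_h$ for $R_h(i,j)$. For the analysis, extend the list of maps of each level to an infinite independent sequence. This does not affect whether the pair is overloaded.

For $r\ge 1$ and $p\in A(j)\cup B(i)$, let $N(p)$ be the number of maps among $\varphi_{h,1},\dots,\varphi_{h,r}$ that send $p$ and $j$ to different members. By (\ref{eq:sep}), applied through $i$ if $p\in B(i)$, each map does so with probability at most $16\delta=2^{-32}$. Hence
\begin{equation}\label{eq:moment}
 \mathbb E\big[2^{32N(p)}\big]\le 2^r .
\end{equation}
Suppose that $R_h>r$. Then none of these maps is good for some $x$ with $i\preceq x\preceq j$ and $h(x)=h$. So each of them separates from $j$ either more than $1/8$ of $A(x)$ or the whole of $B(x)$. One of the two alternatives occurs at least $r/2$ times. Therefore, over one of the sets $A(x)$ and $B(x)$, the average of $N(p)$ is at least $r/16$, and by Jensen's inequality the average of $2^{32N(p)}$ is at least $4^r$. By (\ref{eq:share}), $A(x)$ is more than a $2^{-\beta}$ fraction of $A(j)$, and $B(x)$ is more than a $2^{-\beta}$ fraction of $B(i)$. It follows that the average of $2^{32N(p)}$ over $A(j)$ or over $B(i)$ is at least $2^{-\beta}4^r$. These two averages do not depend on $x$, so (\ref{eq:moment}) and Markov's inequality give
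\[
 \Pr[R_h>r]\le 2^{\beta+1-r}.
\]
Thus $U_h=\max\{0,R_h-\beta-1\}$ satisfies $\Pr[U_h>u]\le2^{-u}$ for all integers $u\ge0$, and
\[
 \mathbb E\big[(4/3)^{U_h}\big]=1+\frac13\sum_{u\ge0}(4/3)^u\Pr[U_h>u]\le2 .
\]
The pair involves at most $\beta$ levels, and their maps are independent. Since $(3/4)^3<1/2$ and $c\le 2^{\beta^2}$, the pair is overloaded with probability at most
\[
 \Pr\Big[\sum_hU_h>L-\beta(\beta+1)\Big]\le 2^\beta(3/4)^{18\beta^2+3\beta+132}\le2^{-44}c^{-6}.
\]

Whether $(i,j)$ is overloaded is determined by the ranks of the members that meet $A(j)\cup B(i)$. There are at most $8cQ$ such members, and they contain at most $8c^2Q$ elements. Each element lies in $A(j')\cup B(i')$ for at most $8c^2$ pairs $i'\preceq j'$. So the event shares random variables with at most $64c^4Q=2^{42}c^6$ events, including itself. By the theorem of Moser and Tardos \cite{MT10}, if the product of the bound on the probabilities and the bound on this number of events is at most $1/\mathrm e$, then the expected number of resamplings is at most the total number of events. Here the product is $1/4$, so the while loop makes at most $n^2$ iterations in expectation.

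When the loop ends, no pair $(x,x)$ is overloaded, and hence every $r(x)$ exists. Let $x'$ be any element that satisfies the condition in line~\ref{line:r} for $r=r(x)$, and let $W$ be the member that makes the map good for $x'$. By (\ref{eq:share}), at most $|A(x')|/8<|A(x)|/4$ elements of $A(x)$ are not sent to $W$. So $W(x)$ exists and equals $W$. This window contains an element of $A(x)$ and an element of $B(x')\subseteq B(x)$, and therefore it contains $x$. Consequently, each returned cluster is a subset of a window and has at most $c$ elements.

Let $x_1\preceq x_2$ have the same level. Any $x'$ that is admissible for $x_2$ in line~\ref{line:r} is also admissible for $x_1$. Hence $r(x_1)\le r(x_2)$, and by the previous paragraph the equality implies $W(x_1)=W(x_2)$.

Finally, consider an arbitrary chain. Split it into segments on which the band and $\lfloor h(x)/\beta\rfloor$ are constant. There are at most $T/\delta+1\le d^*/\delta$ bands. Since $|h(x)|\le\beta^2+1$, each band contains at most $2\beta+3$ segments. The ends $i$ and $j$ of a segment form a short pair. On the part of the segment with level $h$, the number $r(x)$ does not decrease and lies between $1$ and $R_h(i,j)$, and the cluster changes only when $r(x)$ does. So the weight of the segment is at most $\sum_hR_h(i,j)\le L$. The weight of the chain is at most the sum of the weights of its segments, which gives the stated bound.
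\qed
\end{proof}

\begin{corollary}
For every fixed $c\ge2$, the problem $P|prec,p_i=1,c_{ij}=c|C_{\max}$ has a randomised $O(\log^{3/2}c)$-approximation algorithm with polynomial expected running time. For every $k$, the makespan of the returned schedule is also $O(k\log^{3/2}c)\,(C^*_k+c)$.
\end{corollary}
\begin{proof}
Apply Lemma~\ref{lem:link}(i) to the partition from Theorem~\ref{thm:alg}. Since $n/m\le C^*_k$, Lemma~\ref{lem:link}(ii) gives the second statement, and also the first one when $C^*_1>c$. If $C^*_1\le c$, then an optimal schedule keeps each connected component of the precedence graph on one machine. Assigning the components, one by one, to a least loaded machine then gives a makespan of at most $2C^*_1$. The algorithm returns the better of the two schedules.
\qed
\end{proof}

\section{Conclusions}

For unit jobs, a fixed communication delay $c$ and no duplication, the ratio $O(\log^{3/2}c)$ is achievable in polynomial expected time, whereas a ratio of order $\log c/\log\log c$ is NP-hard to achieve. So the loss caused by the delay is polylogarithmic in $c$, whether or not the number of machines is limited, and a constant number of copies of each job does not remove it. The two bounds do not match: they differ by a factor of order $\sqrt{\log c}\,\log\log c$, and no attempt has been made to optimise their constants. Besides closing this gap, it would be interesting to determine the best ratio for a fixed delay when duplication is unlimited and the number of machines is limited. This is the setting of \cite{LR02} and the finite-delay counterpart of \cite{ZLB22}, and the lower bound proved here does not apply to it.

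\end{document}
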